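# Resilient Dynamic Pricing of Identical Cloud Resources with Unannounced Arrivals and Known Expiry Times: A Tight 1 − 1/e Guarantee Against the Fluid Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud provider must price its idle virtual machines (VMs) without knowing how many more it will have later. We study identical VMs, each sold at most once, that join the pool at unannounced times. Each has an expiry time that is revealed when it joins. The supply is chosen by an adversary who does not see the requests. Requests form a Poisson process with i.i.d. values from a known distribution of finite mean. We give a posted-price policy that earns at least $1-1/e$ of the fluid upper bound computed with the whole supply known in advance, at every inventory level. Relative to this bound the constant is optimal already for a single VM known from the start, so ignorance of future supply does not lower the worst-case ratio. The same construction gives a $1-1/e$ prophet inequality for welfare. We also show that policies whose sale rates ignore the value distribution cannot guarantee $0.612$ of the bound, and that no constant is attainable if expiry times are hidden.

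## I. Introduction

The capacity that a cloud service provider (CSP) can sell changes through the day. Machines are provisioned, borrowed from other services, and handed back. A price that suits the present stock may be far too high if more machines are about to appear, and a discount that anticipates them wastes the stock if they never come.

Farooq and Zhu [1] asked for pricing that is resilient to such changes. They compute a threshold curve for each stock level, switch curves when the stock changes, and illustrate the effect numerically. They do not bound the loss relative to a provider that foresees the changes. Such a bound must control two losses together. Random demand leaves machines unsold even when supply is known, and unknown supply causes mispricing even when demand is deterministic.

Each loss has been studied separately. With a fixed stock and stationary demand, the standard benchmark is the fluid bound of Gallego and van Ryzin [2], and $1-1/e$ of it is attainable (see [3], [4]). With deterministic demand and divisible supply arriving online, the problem is an instance of online matching with concave returns, for which $1-1/e$ is also attainable [5], [6]. Rounding such a fractional solution in the usual way loses a second constant factor.

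Replenishment has mostly been studied under adversarial demand. There, greedy allocation gives $1/2$ in the stochastic depletion model [7]. Feng, Niazadeh and Saberi [8] approach $1-1/e$ when product prices are fixed and initial inventories are large. Kang, Liu and Udwani [9] give general large-inventory reductions, and show that no lossless one exists for stochastic demand with adversarial replenishment, which is our case. For perishable supply, Alijani et al. [10] assume lifetimes with known distributions. Kessel et al. [11] prove a tight prophet inequality of $1/2$ for Poisson supply with hidden exponential lifetimes.

In this paper we show that the two losses need not compound. Suppose that requests are Poisson with known i.i.d. values, that VMs are identical, and that supply is independent of the requests. If each VM reveals its expiry time on joining, a posted-price policy earns $1-1/e$ of the clairvoyant fluid bound, and no larger fraction of that bound can be guaranteed. The policy needs no forecast of supply, no regularity of demand and no minimum stock. To our knowledge this is new even in the setting of [1], where all VMs share one deadline.

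The proof uses two known devices. The first represents a unit of stock by an exponential amount of work. It comes from matching with stochastic rewards [12], [13]. Dütting, Feldman and Molina [14] recently developed it into a duality between Poisson matching with a fixed offline side and scheduling. The second is an exponentially weighted potential, as in [6], [15]–[17]. We add a fixed-point rule that prices each VM as it joins, and an exchange argument showing that an online seller can earn as much as a scheduler who knows all the exponential variables.

## II. System Model

Requests arrive according to a Poisson process of rate $\lambda$. Their values are i.i.d. copies of a nonnegative variable $V$ with $0<\mathbb EV<\infty$. In [1], $V$ is the product of VM efficiency and task complexity. The CSP knows $\lambda$ and the law of $V$. A request buys one VM if its value is at least the quoted price, and otherwise leaves. A known time-varying arrival rate is covered by rescaling time.

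The VMs are identical and each is sold at most once. VM $i$ can be sold during its *lease* $I_i=[a_i,d_i)$, where $0\le a_1\le\dots\le a_n$ and $a_i<d_i\le T$. It is *idle* at time $t$ if $t\in I_i$ and it is unsold. The CSP learns of VM $i$, and of $d_i$, at time $a_i$. It need not know $n$ or $T$. The leases are arbitrary but fixed in advance. Random leases that are independent of the requests are covered by conditioning.

An *offer* is a lottery over prices, including the price $\infty$, drawn afresh for each request. Price $p$ produces sales at rate $\lambda\mathbb P(V\ge p)$ and revenue at rate $\lambda p\,\mathbb P(V\ge p)$. Since $\mathbb EV<\infty$, the pairs of rates produced by offers form a compact convex set.

Let $u(x)$ be the largest revenue rate among offers with sale rate at most $x$. Then $u$ is continuous, concave and nondecreasing, with $u(0)=0$. Let $\bar x>0$ be its smallest maximizer. For every $x\in[0,\bar x]$, some offer has sale rate exactly $x$ and revenue rate $u(x)$. We call it the offer of rate $x$. For regular demand it is a single price, which decreases with $x$.

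The benchmark is the fluid bound with all leases known:

$$
\mathrm{LP}=\sup\Big\{\int_0^T u\Big(\sum_i\xi_i(t)\Big)dt\ :\ \xi_i\ge0,\ \ \xi_i=0\text{ off }I_i,\ \ \int\xi_i\le1\Big\}. \tag{1}
$$

It bounds the expected revenue of every pricing policy, including one that knows the leases. To see this, let $\xi_i$ be the density of the sale time of VM $i$ and apply Jensen's inequality.

### A. Allocation & Pricing Rule

VM $i$ receives a *tag* $x_i\in(0,\bar x]$ when it joins. Each idle VM carries one tag. Tags never change in value, but they may pass between VMs.

List the idle VMs by nonincreasing tag, breaking ties by index. Let $X_t$ be the first tag on the list, with $X_t=0$ if no VM is idle. The CSP posts the offer of rate $X_t$, so its expected revenue is

$$
\mathrm{REV}=\mathbb E\int_0^T u(X_t)\,dt. \tag{2}
$$

At each sale it performs the following *handover*.

1. Let $j_1$ be the first VM on the list. Given $j_k$, let $j_{k+1}$ be the first later entry that expires strictly before $j_k$. The chain ends at a VM $j_h$ with the earliest expiry time.
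2. Allocate $j_h$ to the request and discard the tag of $j_1$.
3. For each $k<h$, give $j_k$ the tag that $j_{k+1}$ carried.

Thus a sale consumes the largest tag and a VM that expires first.

## III. Methodology

We first bound the revenue of this rule by a scheduling functional. We then choose the tags online so that the functional is large.

A *job* is a pair $(W,x)$, consisting of a time window and a tag. Its size is exponential with mean $1/x$, independently of other jobs. For a finite family $\mathcal J$ with windows $W_j$ and sizes $P_j$, and a speed $s\in[0,1]$, define

$$
C_s(\mathcal J)=\min_{A\subseteq\mathcal J}\Big\{s\,|W(A)|+\sum_{j\notin A}P_j\Big\},\qquad c_s(\mathcal J)=\mathbb E\,C_s(\mathcal J). \tag{3}
$$

Here $W(A)=\bigcup_{j\in A}W_j$ and $|\cdot|$ denotes length. By max-flow min-cut, $C_s$ is the most work that a preemptive server of speed $s$ can do within the windows. The proofs use only formula (3).

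Let $\mathcal J^z$ be the subfamily of jobs whose tags satisfy $u(x)>z$, and put

$$
\mathcal R_s(\mathcal J)=\int_0^\infty c_s(\mathcal J^z)\,dz. \tag{4}
$$

This can be read as the expected pay of a server that knows all jobs and sizes and earns $u(x)$ per unit of work on a job with tag $x$.

The *ledger* $\mathcal J_i=\{(I_j,x_j):j\le i\}$ records the first $i$ VMs with their original leases and tags. Sales and expiries do not alter it.

**Theorem 1.** *For any leases and any deterministic tags in $(0,\bar x]$, the rule of Section II-A satisfies $\mathrm{REV}\ge\mathcal R_1(\mathcal J_n)$.*

*Proof.* See Appendix B. ∎

To choose the tags, average (4) over speeds with the probability density $\omega(s)=e^s/(e-1)$:

$$
\Phi(\mathcal J)=\int_0^1\omega(s)\,\mathcal R_s(\mathcal J)\,ds,\qquad m_i(x)=\Phi\big(\mathcal J_{i-1}+(I_i,x)\big)-\Phi(\mathcal J_{i-1}).
$$

Here $+$ adds a job to a family. When VM $i$ joins, the CSP picks a tag satisfying

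$$
x_i\in\operatorname*{argmax}_{0\le y\le\bar x}\ \big\{u(y)-y\,m_i(x_i)\big\}. \tag{5}
$$

For smooth $u$ and an interior solution, this reads $u'(x_i)=m_i(x_i)$: marginal revenue equals the VM's contribution to $\Phi$. The rule uses only the leases seen so far.

**Theorem 2.** *Condition (5) always has a solution in $(0,\bar x]$. If every tag satisfies (5), then $\mathcal R_1(\mathcal J_n)\ge(1-1/e)\,\mathrm{LP}$.*

*Proof.* See Appendix C. ∎

Fix any deterministic way of selecting a solution of (5), and call the resulting policy the *tag policy*. Our main result follows.

**Theorem 3.** *In the model of Section II, for every value distribution and every finite sequence of leases fixed independently of the requests, the tag policy earns*

$$
\mathrm{REV}\ge\Big(1-\frac1e\Big)\mathrm{LP}.
$$

*Proof.* The tags depend only on $u$ and the leases, so Theorem 1 applies. Combine it with Theorem 2. ∎

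**Corollary 1.** *In the same model, a threshold policy with random tie-breaking obtains at least $1-1/e$ of the expected welfare of a prophet who knows all leases, request times and values.*

*Proof.* Redefine $u(x)$ as the value collected per unit time by accepting the highest-valued requests at rate $\min(x,\lambda)$. This function has all the properties of $u$ listed in Section II, and the proofs of Theorems 1 and 2 use no others.

Let $\xi_i$ be the density of the time at which the prophet allocates VM $i$. The requests it accepts have an intensity measure dominated by $\lambda\,dt\,\mathbb P(V\in dv)$, with total rate $\sum_i\xi_i(t)$ at time $t$. Their expected value rate is therefore at most $u(\sum_i\xi_i(t))$, and (1) bounds the prophet. ∎

The next theorem gives the limits of the result. Call a policy *demand-blind* if it chooses its sale rate from $\lambda$, the leases seen, past sales and its own randomness, and uses the law of $V$ only to convert that rate into an offer. An example for a common deadline is the re-solving rule that divides the idle stock by the remaining time, capped at $\lambda$.

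**Theorem 4.**

*(a) No policy can guarantee more than $(1-1/e)\,\mathrm{LP}$, even for one VM whose lease is known from the start.*

*(b) Every demand-blind policy earns less than $0.612\,\mathrm{LP}$ on some instance with at most two VMs and a common deadline.*

*(c) If expiry times are revealed only when they occur, no policy guarantees a positive constant fraction of $\mathrm{LP}$, even for one VM.*

*Proof.* See Appendix D. ∎

Part (a) is folklore. Part (c) adapts the known obstruction for uncertain horizons [18], [19].

## IV. Adaptive and Resilient Allocation and Pricing Policy

The CSP maintains the ledger and the list of idle VMs, and responds to three events. When a VM joins, it solves (5) and adds the VM to both records, taking simultaneous arrivals one at a time. When a request buys, it performs the handover. When an idle VM expires, it removes that VM from the list with the tag it then carries. The offer stays constant between events.

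The function $m_i$ is built from expectations of minimum cuts and can be estimated by sampling. We do not analyze the cost of doing so, but an exact solution of (5) is unnecessary. Suppose that each tag $x_i>0$ is computed independently of the requests and maximizes $u(y)-\pi_iy$ for some $\pi_i\in[m_i(x_i),m_i(x_i)+\delta]$. Then Appendix C and Theorem 1 give $\mathrm{REV}\ge(1-1/e)(\mathrm{LP}-n\delta)$.

By Theorem 4(c), unannounced losses call for a weaker benchmark. We can handle one natural form of them. Suppose all leases end at $T$, and at unannounced times the newest VM not yet withdrawn is withdrawn. These times are fixed independently of the requests. If the VM has already been sold, the sale stands. In either case the policy deletes it from the ledger.

**Corollary 2.** *With a common deadline and newest-first withdrawals as above, the tag policy earns at least $1-1/e$ of the bound (1) for the VMs that are never withdrawn.*

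*Proof.* Call those VMs survivors. When a survivor joins, every VM in the ledger is older and hence is also a survivor. Survivors therefore receive the tags they would receive if no other VM existed, and Theorem 2 applies to them.

With a common deadline the handover chain has length one, so tags never move. In Appendix B, build $\mathcal K_t$ from survivors only. If a survivor heads the list, the drift bound (9) is proved as before. Otherwise a sale leaves $\mathcal K_t$ unchanged, and (9) follows directly from (8). ∎

## V. Numerical Results & Discussions

The examples below are computed from closed forms, without simulation.

First take the demand used in [1], with $\lambda=100$ and exponential values of mean one. The price at rate $x$ is $p=\ln(\lambda/x)$, and $u'(x)=p-1$. For a first VM with a lease of length $L$,

$$
m_1(x)=p\,\big(1-\gamma(xL)\big),\qquad \gamma(y)=\frac{1-e^{1-y}}{(e-1)(y-1)},
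$$

so (5) becomes $p\,\gamma(xL)=1$. For $L=12$ this gives $p\approx5.67$. If no other VM joins, the policy earns about $5.58$, against $\mathrm{LP}=\ln1200\approx7.09$.

Next let $V\equiv1$ and $\lambda=2$, with leases $[0,1)$ and $[\frac12,1)$. Here $m_i(x)<1$ for every $x$, so both tags equal $2$. The policy earns $2-e^{-1}-2e^{-2}\approx1.36$, against $\mathrm{LP}=2$.

Finally, suppose four idle VMs have (tag, expiry) pairs $(5,9)$, $(4,10)$, $(3,6)$ and $(2,4)$. The CSP posts the offer of rate $5$. The chain consists of the first, third and fourth entries, so a buyer receives the VM expiring at time $4$. The remaining pairs are $(3,9)$, $(4,10)$ and $(2,6)$. The small tags, which correspond to high prices, have moved to longer leases. Lemma 2 below shows that this compensates for the time they spend waiting behind larger tags.

## VI. Conclusion

For identical VMs, known Poisson demand and expiry times revealed on arrival, the worst-case ratio $1-1/e$ against the fluid bound survives arbitrary unannounced supply that is independent of the requests.

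The constant is optimal for that benchmark. We have not determined the optimal constant against the welfare prophet, which lies between $1-1/e$ and the single-item constant of about $0.745$ [20], [21]. Our guarantees also do not cover heterogeneous VMs, or supply that reacts to past sales, such as VMs returned after use.

## Appendix A: A Lemma on Blocked Jobs

Up to an additive constant, the objective in (3) is $g(A)=s|W(A)|-\sum_{j\in A}P_j$. This function is submodular, so a union of minimizers is a minimizer. Let $B_s(\mathcal J)$ be the largest minimizer, and call its members *blocked*.

**Lemma 1.**

*(a) If $j\in\mathcal J$ has tag $x_j$, then*

$$
x_j\big[c_s(\mathcal J)-c_s(\mathcal J-j)\big]=\mathbb P\big(j\notin B_s(\mathcal J)\big). \tag{6}
$$

*(b) If $j$ is blocked and $W_k\subseteq W_j$, then $k$ is blocked.*

*(c) If $\mathcal J\subseteq\mathcal J'$, with the same sizes on common jobs, then $B_s(\mathcal J)\subseteq B_s(\mathcal J')$.*

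*Proof.* (a) Condition on all sizes except $P_j$. The minimum in (3) over sets omitting $j$ is $C_s(\mathcal J-j)+P_j$. The minimum over sets containing $j$ is $C_s(\mathcal J-j)+G$, where $G\in[0,s|W_j|]$ depends on neither $P_j$ nor $x_j$. Hence $j$ is unblocked exactly when $P_j<G$, and

$$
c_s(\mathcal J)-c_s(\mathcal J-j)=\mathbb E\min(P_j,G)=\frac{\mathbb E[1-e^{-x_jG}]}{x_j}=\frac{\mathbb P(P_j<G)}{x_j}. \tag{7}
$$

(b) Adding $k$ to a set that contains $j$ does not increase $g$.

(c) Put $B=B_s(\mathcal J)$ and $B'=B_s(\mathcal J')$. Since $B\cap B'\subseteq\mathcal J$, we have $g(B)\le g(B\cap B')$. Submodularity then gives $g(B\cup B')\le g(B')$, so $B\subseteq B'$ by the maximality of $B'$. ∎

## Appendix B: Proof of Theorem 1

Write $c=c_1$. By (3), enlarging a window cannot decrease $c$, and a job with an empty window has no effect on it.

**Lemma 2 (Exchange).** *Let a family $\mathcal K$ contain jobs $(W_1,y_1),\dots,(W_l,y_l)$ with $W_1\supseteq\dots\supseteq W_l$ and $y_1\ge\dots\ge y_l$. Form $\mathcal K[k]$ by deleting $(W_k,y_k)$ and replacing $(W_r,y_r)$ by $(W_{r-1},y_r)$ for $k<r\le l$. Then*

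$$
\Delta_k=y_k\big[c(\mathcal K)-c(\mathcal K[k])\big]
$$

*is nondecreasing in $k$.*

*Proof.* Fix $k<l$ and let $\mathcal G=\mathcal K[k]+(W_k,y_k)$. This family contains both $(W_k,y_k)$ and $(W_k,y_{k+1})$. Deleting the first gives $\mathcal K[k]$, and deleting the second gives $\mathcal K[k+1]$. The two jobs have the same window, so by Lemma 1(b) they are blocked on the same event. By (6),

$$
y_k\big[c(\mathcal G)-c(\mathcal K[k])\big]=y_{k+1}\big[c(\mathcal G)-c(\mathcal K[k+1])\big].
$$

Rearranging,

$$
\Delta_{k+1}-\Delta_k=(y_k-y_{k+1})\big[c(\mathcal G)-c(\mathcal K)\big].
$$

The right side is nonnegative because $\mathcal G$ arises from $\mathcal K$ by enlarging windows. ∎

To prove the theorem, let $\mathcal K_t$ consist of:

- a *current* job $([t,d_i),y)$ for each idle VM $i$, where $y$ is the tag it now carries;
- a *future* job $(I_i,x_i)$ for each VM with $a_i>t$.

The future jobs appear only in the analysis. Fix $z\ge0$ and put $Y_t=c(\mathcal K_t^z)$. The expectation defining $c$ is over auxiliary sizes, independent of the sales.

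We have $Y_0=c(\mathcal J_n^z)$ and $Y_T=0$. The process does not jump when a VM joins, because its future job becomes an identical current job. It does not jump at an expiry, because the window has shrunk to the empty set. It remains to compute its change between sales and at sales.

*Between sales.* Fix the idle VMs and their tags, and let $t$ vary between two consecutive lease endpoints. Then $|W(A)|$ is affine in $t$, with slope $-1$ if $A$ contains a current job and slope $0$ otherwise. At all but finitely many points, a minimum of finitely many affine functions has the slope of any function attaining it. Taking expectations over the sizes, for almost every $t$,

$$
\frac{dY_t}{dt}=-\mathbb P\big(B_1(\mathcal K_t^z)\text{ contains a current job}\big). \tag{8}
$$

If $u(X_t)\le z$, then $\mathcal K_t^z$ has no current job. In that case (8) vanishes and a sale does not change $Y_t$.

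Suppose instead that $u(X_t)>z$. The current jobs of $\mathcal K_t^z$ correspond to a nonempty prefix of the list. Let $j_1,\dots,j_l$ be the members of the handover chain in this prefix, and let $(W_k,y_k)$ be their jobs. They satisfy the hypotheses of Lemma 2 with $\mathcal K=\mathcal K_t^z$ and $y_1=X_t$.

By the construction of the chain, $j_l$ has the earliest expiry in the prefix. So $W_l$ lies in the window of every current job of $\mathcal K$. By Lemma 1(b), some current job is blocked if and only if $(W_l,y_l)$ is blocked. By (6), the derivative in (8) equals $-1+\Delta_l$.

*At a sale.* For $k<l$, VM $j_k$ receives the tag $y_{k+1}$. VM $j_l$ is either sold or receives a tag $y$ with $u(y)\le z$. All other jobs of $\mathcal K$ are unchanged, and no job enters. Thus $\mathcal K$ becomes $\mathcal K[1]$. Sales occur at rate $y_1$, so they contribute $-\Delta_1$ to the drift of $Y_t$.

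The total drift when $u(X_t)>z$ is therefore $-1+\Delta_l-\Delta_1$, which is at least $-1$ by Lemma 2. In both cases,

$$
\text{drift of }Y_t\ \ge\ -\mathbf 1\{u(X_t)>z\}. \tag{9}
$$

There are finitely many configurations of idle VMs and tags, and all rates are bounded. Dynkin's formula therefore gives

$$
\mathbb E\int_0^T\mathbf 1\{u(X_t)>z\}\,dt\ \ge\ Y_0=c(\mathcal J_n^z).
$$

Integrating over $z\ge0$ and using (2) and (4) proves the theorem. ∎

## Appendix C: Proof of Theorem 2

*Existence.* The job $(I_i,x)$ affects only the levels $z<u(x)$. By (7),

$$
m_i(x)=\int_0^1\omega(s)\int_0^{u(x)}\frac{\mathbb E[1-e^{-xG_{s,z}}]}{x}\,dz\,ds,
$$

where $G_{s,z}\in[0,|I_i|]$ does not depend on $x$. Hence $m_i$ is continuous on $(0,\bar x]$ and $0\le m_i(x)\le u(x)|I_i|$. It extends continuously by $m_i(0)=0$.

The correspondence $x\mapsto\operatorname{argmax}_{y\in[0,\bar x]}\{u(y)-y\,m_i(x)\}$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. Zero is not a fixed point, since $u(\bar x)>0$.

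*A dual bound.* We allow the tolerance $\delta$ of Section IV; the theorem is the case $\delta=0$. Thus $x_i$ maximizes $u(y)-\pi_iy$ on $[0,\bar x]$, with $m_i(x_i)\le\pi_i\le m_i(x_i)+\delta$. Put $b_i=u(x_i)-\pi_ix_i\ge0$. Since $u$ is constant beyond $\bar x$,

$$
u(y)\le b_i+\pi_iy\qquad\text{for all }y\ge0.
$$

Let $b(t)=\max\{b_i:t\in I_i\}$, with $b(t)=0$ if no lease contains $t$. Take $\xi$ feasible in (1). Applying the last inequality to a VM with the smallest $\pi_i$ among those with $t\in I_i$ gives

$$
u\Big(\sum_i\xi_i(t)\Big)\le b(t)+\sum_i\pi_i\xi_i(t).
$$

Integrate over $t$. The sum $\sum_i m_i(x_i)$ telescopes to $\Phi(\mathcal J_n)$, so

$$
\mathrm{LP}\le\Phi(\mathcal J_n)+n\delta+\int_0^Tb(t)\,dt. \tag{10}
$$

*Bounding $b$.* By (6),

$$
x_i\,m_i(x_i)=\int_0^1\omega(s)\int_0^{u(x_i)}\mathbb P\big(i\notin B_s(\mathcal J_i^z)\big)\,dz\,ds.
$$

Since $\omega$ integrates to one and $\pi_i\ge m_i(x_i)$,

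$$
b_i\le\int_0^1\omega(s)\int_0^{u(x_i)}\mathbb P\big(i\in B_s(\mathcal J_i^z)\big)\,dz\,ds.
$$

By Lemma 1(c), a job blocked in $\mathcal J_i^z$ remains blocked in $\mathcal J_n^z$. Its lease then lies in $W(B_s(\mathcal J_n^z))$. Hence, for every $t\in I_i$,

$$
b_i\le\int_0^1\omega(s)\int_0^\infty\mathbb P\big(t\in W(B_s(\mathcal J_n^z))\big)\,dz\,ds.
$$

The right side does not depend on $i$, so it also bounds $b(t)$. Integrating over $t$,

$$
\int_0^Tb(t)\,dt\le\int_0^1\omega(s)D(s)\,ds,\qquad D(s)=\int_0^\infty\mathbb E\,\big|W(B_s(\mathcal J_n^z))\big|\,dz. \tag{11}
$$

*Integration over speeds.* For fixed sizes, $C_s$ is a minimum of finitely many affine functions of $s$, and $C_0=0$. Its derivative is $|W(B_s)|$ at all but finitely many $s$. By Fubini's theorem, $f(s)=\mathcal R_s(\mathcal J_n)$ satisfies $f(s)=\int_0^sD(r)\,dr$. Now (10) and (11) give

$$
\mathrm{LP}-n\delta\le\int_0^1\frac{e^s}{e-1}\big(f(s)+f'(s)\big)\,ds=\frac{e}{e-1}\,f(1).
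$$

This is the claim. ∎

## Appendix D: Proof of Theorem 4

(a) Take $\lambda=1$, $V\equiv1$ and one lease $[0,1)$. Then $\mathrm{LP}=1$, while a request arrives during the lease with probability $1-1/e$.

(b) Let $\lambda=4$ and $\varepsilon=10^{-5}$. For $\theta\in\{1,2\}$, let $V=1$ with probability $\theta/4$ and $V=(\theta+\varepsilon)/4$ otherwise. Then $\bar x=\lambda$ and

$$
\min(x,\theta)\le u(x)\le\min(x,\theta)+\varepsilon.
$$

Instance A has $\theta=1$ and the single lease $[0,1)$, so $\mathrm{LP}\ge1$. Instance B has $\theta=2$ and leases $[0,1)$ and $[\frac12,1)$, so $\mathrm{LP}\ge2$. Under a demand-blind policy, the probability $q$ that the first VM is unsold at time $\frac12$ is the same in both.

Let $X_t$ now denote the sale rate of that policy. Over either half of the horizon, begun with $k$ idle VMs,

$$
\mathbb E\int\min(X_t,\theta)\,dt\le\mathbb E\min\big(k,\mathrm{Poisson}(\theta/2)\big).
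$$

Indeed, thin the sales to intensity $\min(X_t,\theta)$. The retained sales number at most $k$ and can be embedded in a Poisson process of rate $\theta$.

The revenue in A is thus at most $(1-e^{-1/2})(1+q)+\varepsilon$. In B, the first half has $1-q$ expected sales, so the revenue is at most

$$
(1-q)+(1-q)\Big(1-\frac1e\Big)+q\Big(2-\frac3e\Big)+\varepsilon=2-\frac{1+2q}{e}+\varepsilon.
$$

If $q\le0.555$, the ratio in A is at most $0.61185+\varepsilon$. Otherwise the ratio in B is at most $0.61189+\varepsilon$. Both numbers are below $0.612$.

(c) Take $\lambda=1$ and $\mathbb P(V\ge p)=p^{-2}$ for $p\ge1$, so that $u(x)=\sqrt x$ on $[0,1]$. Fix an integer $K\ge2$. One VM joins at time $0$ and expires at $K^k$ for an unknown $k\in\{1,\dots,K\}$. Then $\mathrm{LP}=K^{k/2}$.

Let $\xi$ be the density of the sale time when $k=K$. For any other $k$, the density agrees with $\xi$ until the expiry. Some $k$ satisfies $\int_{K^{k-1}}^{K^k}\xi\le1/K$. For that $k$, the Jensen and Cauchy–Schwarz inequalities bound the revenue by

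$$
\int_0^{K^k}\sqrt{\xi(t)}\,dt\le\sqrt{K^{k-1}}+\sqrt{K^k/K}=\frac{2}{\sqrt K}\,\mathrm{LP}.
$$

Letting $K\to\infty$ completes the proof. ∎
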